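# When a nearly optimal policy is independent of the initial state

Claude

*Autonomous unpublished manuscript*

## Abstract

With a risk-sensitive objective function, a Markov decision process (MDP) need not have a policy that is optimal from every initial state. We study how nearly optimal a single policy can be from all initial states at once. For arbitrary objective functions and constraints, we show that one rule is the best possible in the worst case: keep the inherited plan until it violates a tolerance. We then show that small regret forces the objective function to be nearly an expected utility, in two general settings. If it is convex or concave in the distribution of the outcome, then an expected-utility policy has, at every horizon, at most 37 times the worst-case regret that is unavoidable in two steps. The constant does not depend on the number of outcomes. If it is a translation-invariant risk measure that admits regret $\varepsilon$ over $N$ steps, then it is within $\varepsilon N/(N-1)$ of an entropic risk measure. This bound is sharp and requires neither continuity nor monotonicity. Without such structure, the conclusion is false. We also obtain exact optimal ratios for conditional tail expectation and for MDPs with multiple criteria.

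**Keywords:** Markov decision processes, risk measures, time-consistency, regret, expected utility, stability

**MSC:** 90C40

## 1. Introduction

An MDP whose objective is an expected cost has a policy that serves every agent, wherever that agent starts. Osogami and Morimura [15] show how this property fails under a variance constraint or under conditional tail expectation (CTE), and they give conditions that restore it. They leave the quantitative questions open. They ask what is lost by keeping the initial policy, what is lost by always following the latest one, and what is gained by moving to a consistent objective function.

Exact consistency is known to be very restrictive. Under regularity conditions, it leads to expected utility [4]. Among law-invariant risk measures, it leaves only the entropic risk measure (ERM), by the theorem of Kupper and Schachermayer [10]; see also [1, 12]. These results do not say whether a small concession would remove the difficulty. A policy that remembers the history could balance the interests of agents who start at different states. It might be nearly optimal for all of them, even for an objective function that is far from any expected utility.

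In this paper, we determine what such a compromise can achieve. The regret of a policy is its largest suboptimality over the initial states. Let $R_N(f)$ be the smallest regret that can be guaranteed in every MDP with horizon $N$ and objective function $f$. We prove three main results.

1. A rule that we call *lazy re-planning* guarantees $R_N(f)$ for every $f$ and $N$ (Theorem 4.1). The theorem gives a necessary and sufficient condition for approximate consistency, and it allows constraints and time-dependent objective functions.
2. If $f$ is continuous and is convex or concave in the distribution, then dynamic programming with a suitable utility function has regret at most $37R_2(f)$, up to an arbitrarily small error (Theorem 4.2). Hence the unavoidable regret does not accumulate with the horizon.
3. If $f$ is a translation-invariant risk measure, then its uniform distance from some ERM is at most $\frac{N}{N-1}R_N(f)$ (Theorem 4.3). This is a sharp quantitative form of the conclusion of [10].

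The lower bounds in these results hold against all deterministic policies, including those that depend on the history and on the whole MDP. We also construct an objective function for which lazy re-planning is better than every expected utility by an arbitrarily large factor. Some structural assumption is therefore needed.

Section 2 gives an example of unavoidable regret, and Section 3 defines the setting. Section 4 proves the main results. Section 5 applies them to MDPs from the literature, and Section 6 discusses related work.

## 2. Regret that no policy can avoid

A traveler leaves A and wants to minimize $\mathsf{CTE}_{0.99}$ of the delay, that is, the mean delay in the worst 1% of cases. With probability 0.99 there is no delay. Otherwise the traveler is diverted to B, where two roads are available. The safe road has a sure delay $c$, where $1<c<100$. The risky road has delay 100 with probability 0.01 and no delay otherwise. A second traveler has the same objective function but starts at B.

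| Road taken at B | $\mathsf{CTE}_{0.99}$ from A | $\mathsf{CTE}_{0.99}$ from B |
|---|---|---|
| Safe | $c$ | $c$ |
| Risky | 1 | 100 |

Table 1: The two policies, evaluated from the two initial states.

Keeping the policy that is optimal from A costs the second traveler a factor of $100/c$. Re-planning at B costs the first traveler a factor of $c$. Each rule can thus lose a factor close to 100. When $c=10$, both policies lose a factor of 10.

Now let the traveler re-plan only when the inherited plan is worse than the optimum by a factor larger than 10. We will see that this rule loses at most a factor of 10 in *every* MDP with two steps and nonnegative costs. With three steps, the best possible factor is $100^{2/3}$. As the horizon grows, it tends to 100, which is what minimizing the expected delay already guarantees.

## 3. Markov decision processes

Let $\Omega$ be a set of outcomes, such as cumulative costs, vectors of costs, or trajectories. Let $\Delta$ be the set of finitely supported distributions on $\Omega$, and let $\delta_\omega$ be the point mass at $\omega$. For $x_i\in\Delta$, the sum $\sum_i p_ix_i$ denotes their mixture. Convexity and concavity always refer to mixtures.

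As in [15], the horizon $N$ is finite, a state records its history, and policies are deterministic. The states thus form a finite tree. A state at time $n<N$ has finitely many actions, and a state at time $N$ carries an outcome. A policy $\pi$ selects an action at every state before time $N$. Let $X^\pi(s)\in\Delta$ be the distribution of the outcome when $\pi$ is followed from $s$.

An objective function $f:\Delta\to\mathbb R$ is to be minimized. Let $V(s)\equiv\min_\pi f(X^\pi(s))$.

**Definition 3.1.** The *unavoidable regret* of $f$ is
$$R_N(f)\equiv\sup_{\text{MDPs with horizon }N}\ \min_\pi\ \max_s\ \bigl[f(X^\pi(s))-V(s)\bigr].$$

The minimum ranges over finitely many policies, so every MDP has a policy with regret at most $R_N(f)$. Adding a trivial first step shows that $R_N(f)$ is non-decreasing in $N$.

For a utility function $u:\Omega\to\mathbb R$, write $\langle u,x\rangle\equiv\sum_\omega u(\omega)x(\omega)$. Dynamic programming finds one policy that minimizes $\langle u,X^\pi(s)\rangle$ from every $s$. It follows that $R_N(f)\le W(f)$ for every $N$, where
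$$W(f)\equiv\inf_u\ \sup\bigl\{f(y)-f(x)\ :\ \langle u,y\rangle\le\langle u,x\rangle\bigr\}. \tag{1}$$
Thus $W(f)$ is the best regret that can be guaranteed by replacing $f$ with an expected utility.

## 4. Conditions for approximate independence from the initial state

### 4.1. Preliminaries

We first allow time-dependent objective functions, constraints, and general tolerances. For $n\in[0,N)$, let $f_n,g_n:\Delta\to[-\infty,\infty]$ be arbitrary. For a state $s$ at time $n$, let $V(s)\equiv\min_\pi f_n(X^\pi(s))$.

**Definition 4.1.** A policy $\pi$ is *acceptable* if $g_n(X^\pi(s))\le V(s)$ for every $n\in[0,N)$ and every state $s$ at time $n$.

Additive regret corresponds to $g_n=f_n-\varepsilon$, and a ratio corresponds to $g_n=f_n/\Gamma$. A constraint is represented by setting $f_n=\infty$ where it is violated. A relaxed constraint is represented in the same way through $g_n$.

Fix an optimal policy $\pi_s$ from each state $s$. We use the word *plan* for a policy that is inherited from an earlier state.

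**Definition 4.2.** For a state $s$ at time $n$ and a plan $\tau$, define two policies from $s$ by backward induction. Both are empty at time $N$. The policy $\mathrm{Keep}(s,\tau)$ takes the action $\tau(s)$ and follows $\mathrm{Lazy}(s',\tau)$ from every child $s'$ of $s$. Then
$$\mathrm{Lazy}(s,\tau)\equiv\begin{cases}\mathrm{Keep}(s,\tau)&\text{if } g_n\bigl(X^{\mathrm{Keep}(s,\tau)}(s)\bigr)\le V(s),\\ \mathrm{Keep}(s,\pi_s)&\text{otherwise.}\end{cases}$$
*Lazy re-planning* is the policy $\mathrm{Lazy}(s_0,\pi_{s_0})$, where $s_0$ is the root.

The agent thus judges a plan by what will happen after later agents have modified it. Only the plans of its ancestors can reach a state. The construction therefore needs one optimization and at most $N$ evaluations of $g_n$ per state.

We next define sets of pairs $(x,y)\in\Delta\times\Delta$. Informally, $x$ is what a plan offers, and $y$ is what later agents can be forced to deliver.

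**Definition 4.3.** Let $\mathcal C_N\equiv\{(\delta_\omega,\delta_\omega):\omega\in\Omega\}$. For $n\in[0,N)$, let $\mathcal A_n$ be the convex hull of $\mathcal C_{n+1}$. Let $\mathcal C_n$ consist of $\mathcal A_n$ and all pairs $(x,y')$ such that, for some $y$ and $x'$,
$$(x,y)\in\mathcal A_n,\qquad (x',y')\in\mathcal A_n,\qquad f_n(x')<g_n(y). \tag{2}$$

Every $\mathcal A_n$ contains all pairs $(x,x)$, and $\mathcal A_{N-1}$ contains nothing else.

### 4.2. A necessary and sufficient condition

**Theorem 4.1.** *The following are equivalent.*

*(i) Every MDP with horizon $N$ has an acceptable policy.*

*(ii) For every $n\in[0,N)$ and $(x,y)\in\mathcal A_n$, we have $g_n(y)\le f_n(x)$.*

*(iii) Lazy re-planning is acceptable in every MDP with horizon $N$.*

*Proof.* Clearly (iii) implies (i).

Assume (i). For each $(x,y)\in\mathcal C_n$, we construct an MDP starting at time $n$ in which some policy yields $x$ and every acceptable policy yields $y$. For $n=N$, a terminal state suffices.

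Suppose that the construction is done for $n+1$. Let $(x,y)=\sum_ip_i(x_i,y_i)\in\mathcal A_n$, where $(x_i,y_i)\in\mathcal C_{n+1}$. Define an action $e(x,y)$ that moves, with probability $p_i$, to a copy of the MDP for $(x_i,y_i)$. After this action, some policy yields $x$, and every acceptable policy yields $y$. A state whose only action is $e(x,y)$ therefore handles the pair $(x,y)$.

For a pair $(x,y')$ obtained from (2), use a state $s$ with the two actions $e(x,y)$ and $e(x',y')$. Then $x$ is available, and $V(s)\le f_n(x')<g_n(y)$. An acceptable policy must take the second action, so it yields $y'$. This completes the construction.

Now take the MDP for $(x,y)\in\mathcal A_n$, with root $s$, and precede it by $n$ trivial steps. By (i), it has an acceptable policy. Hence $g_n(y)\le V(s)\le f_n(x)$, which is (ii).

Assume (ii). We claim that, for every state $s$ at time $n$ and every plan $\tau$,
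$$\bigl(X^\tau(s),X^{\mathrm{Keep}(s,\tau)}(s)\bigr)\in\mathcal A_n,\qquad \bigl(X^\tau(s),X^{\mathrm{Lazy}(s,\tau)}(s)\bigr)\in\mathcal C_n.$$
The second inclusion is trivial at time $N$. Averaging it over the children gives the first inclusion at the preceding time. The second inclusion at that time is immediate if the plan is kept. Otherwise, let $(x,y)$ and $(x',y')$ be the pairs in the first inclusion for $\tau$ and $\pi_s$, respectively. Then $f_n(x')=V(s)<g_n(y)$, so (2) applies. This proves the claim.

Where the plan is kept, the inequality of Definition 4.1 holds by definition. Where it is replaced, (ii) gives $g_n(y')\le f_n(x')=V(s)$. This proves (iii). $\square$

For two steps, condition (ii) is an approximate independence axiom.

**Corollary 1.** *For $\varepsilon\ge0$, we have $R_2(f)\le\varepsilon$ if and only if*
$$f\Bigl(\sum_ip_iy_i\Bigr)\le f\Bigl(\sum_ip_ix_i\Bigr)+\varepsilon \tag{3}$$
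*whenever, for each $i$, either $y_i=x_i$ or $f(y_i)<f(x_i)-\varepsilon$.*

*Proof.* For $N=2$, the pairs $(x_i,y_i)$ described here form $\mathcal C_1$, and their mixtures form $\mathcal A_0$. $\square$

### 4.3. Convex and concave objective functions

CTE, spectral risk measures, and the mean plus a positive multiple of the variance are concave on $\Delta$. The maximum of several expected costs is convex, as are the objective functions of convex MDPs [19].

**Theorem 4.2.** *Let $\Omega$ be finite, and let $f$ be continuous and either convex or concave. Then, for every $N\ge2$,*
$$R_2(f)\le R_N(f)\le W(f)\le 37\,R_2(f).$$

The classical proof of the expected utility theorem compares each outcome with a mixture of a best and a worst outcome. Here that comparison has an error, which a later mixture can magnify without bound. We avoid this by measuring each outcome at every dilution.

*Proof.* Only the last inequality remains to be shown. Fix $\varepsilon>R_2(f)$. Neither the condition of Corollary 1 nor $W(f)$ changes when $f$ is replaced by $-f$. After a possible change of sign, division by $\varepsilon$, and addition of a constant, we obtain a concave $F$ with $\min F=0$ such that
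$$F\Bigl(\sum_ip_iy_i\Bigr)\le F\Bigl(\sum_ip_ix_i\Bigr)+1\quad\text{if, for each } i,\ \ y_i=x_i\ \text{ or }\ F(y_i)\le F(x_i)-1. \tag{4}$$
It suffices to show $W(F)\le37$. Let $M\equiv\max F$. We may assume $M>37$, since otherwise $u=0$ suffices.

*Step 1: A scale.* By concavity, $F(\delta_o)=0$ for some $o\in\Omega$. We treat $\delta_o$ as the origin. That is, whenever the weights of a mixture sum to less than one, the remaining weight is put on $o$.

Choose a maximizer $a$ of $F$ such that $H(t)\equiv F(ta)<M$ for $t<1$. Such a point is obtained by moving any maximizer toward the origin. The function $H$ is continuous, concave, and strictly increasing from $[0,1]$ onto $[0,M]$. Let $\varphi\equiv H^{-1}$ on $[0,M]$, with $\varphi=0$ below $0$ and $\varphi=\infty$ above $M$.

Since $\varphi$ is convex, $D(v)\equiv\varphi(v+3)-\varphi(v-1)$ is non-decreasing for $v\le M$, and
$$\varphi(w)+jD(v)\le\varphi(w+4j)\qquad\text{for } w\ge v-1,\ \ j=1,2,\dots \tag{5}$$

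We will also need
$$F(ta+(1-t)z)\ge H(t)-2\qquad\text{for } z\in\Delta,\ t\in[0,1]. \tag{6}$$
To prove it, let $J(t)$ be the left side. Then $J$ is concave and is maximized at $t=1$, so it is non-decreasing. Let $t_1$ be the smallest $t$ with $J(t)\ge1$. Then $J(t_1)-J(0)\le1$. Comparing $\delta_o$ with $t_1a+(1-t_1)z$ in (4) gives $H(t)\le J(t+(1-t)t_1)+1$. By concavity and monotonicity,
$$J(t+(1-t)t_1)-J(t)\le J((1-t)t_1)-J(0)\le1.$$
This proves (6).

*Step 2: Two inequalities for mixtures.* Define
$$L(x)\equiv\varphi(F(x)-1),\qquad U(x)\equiv\varphi(F(x)+3).$$
Let $x=\sum_ip_ix_i$, where $p_i>0$ and $\sum_ip_i\le1$. We claim that
$$L(x)\le\sum_ip_i\,\varphi(F(x_i)+1)\le\sum_ip_iU(x_i), \tag{7}$$
$$\sum_ip_iL(x_i)\le U(x). \tag{8}$$

For (7), we may assume that the middle sum, $t$, is finite. Replace each $x_i$ by $\varphi(F(x_i)+1)a$, whose value is $F(x_i)+1$. By (4), $F(x)\le H(t)+1$, so $L(x)\le t$.

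For (8), replace each $x_i$ having $F(x_i)\ge1$ by $L(x_i)a$, whose value is $F(x_i)-1$. Keep the other $x_i$, for which $L(x_i)=0$. The result has the form $ta+(1-t)z$ with $t=\sum_ip_iL(x_i)$. By (4) and (6), $H(t)-2\le F(x)+1$, so $t\le U(x)$.

*Step 3: The utility function.* Define
$$u(\omega)\equiv\sup_{0<t\le1}\frac{L(t\delta_\omega)}{t},\qquad \ell(x)\equiv\langle u,x\rangle.$$
For all $t,t'\in(0,1]$, we have $L(t'\delta_\omega)/t'\le U(t\delta_\omega)/t$. This follows from (7) if $t'\le t$ and from (8) if $t'\ge t$. Since $U(t\delta_\omega)$ is finite for small $t$, so is $u(\omega)$. Also $u\ge0$ and $u(o)=0$, so $\ell(tx)=t\ell(x)$. Hence
$$L(z)\le\ell(z)\le U(z)\qquad\text{for every } z=t\delta_\omega. \tag{9}$$

*Step 4: A dichotomy.* Let $x\in\Delta$ and $0<v\le M-5$. We claim that at least one of the following holds:

- (A) $F(x/2)\le v+2$ and $L(x/2)-D(v)\le\ell(x)/2\le U(x/2)+D(v)$.
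- (B) $\ell(x)\ge\varphi(v-1)$ and $2U(x/2)\ge\varphi(v-1)$.

Call $\omega$ *high* if $F(\delta_\omega)>v$. For a high $\omega$, choose $t_\omega\in(0,1)$ with $F(t_\omega\delta_\omega)=v$. For the other outcomes, let $t_\omega=1$. Put $z_\omega\equiv t_\omega\delta_\omega$ and $p_\omega\equiv x(\omega)/(2t_\omega)$.

Suppose that $\sum_\omega p_\omega\le1$. Then $x/2=\sum_\omega p_\omega z_\omega$, and $F(z_\omega)\le v$ for all $\omega$. By (7), $L(x/2)\le\varphi(v+1)$, so $F(x/2)\le v+2$. Moreover, $U(z_\omega)-L(z_\omega)\le D(v)$. Together with (7)–(9), this gives (A).

Suppose instead that $\sum_\omega p_\omega>1$. Increase the $t_\omega$ of the high outcomes continuously toward 1, updating $z_\omega$ and $p_\omega$, until $\sum_\omega p_\omega=1$. This happens because the sum is $1/2$ when every $t_\omega$ is 1. Again $x/2=\sum_\omega p_\omega z_\omega$. The high outcomes now have total weight at least $1/2$, and each has $F(z_\omega)\ge v$ by concavity. Hence $\sum_\omega p_\omega L(z_\omega)\ge\varphi(v-1)/2$. Together with (8) and (9), this gives (B).

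*Step 5: Comparing $\ell$ with $F$.* Let $w\equiv F(x)$. We show that
$$\varphi(w-19)\le\ell(x)\le\varphi(w+18). \tag{10}$$

For the upper bound, we may assume $w+18\le M$. By (7), $L(x/2)\le\varphi(w+1)/2$, and in particular $F(x/2)\le w+2$. Hence, by (5),
$$2U(x/2)\le\varphi(w+1)+2D(w+2)\le\varphi(w+9).$$
This excludes (B) for $v=w+11$. Therefore (A) and (5) give
$$\ell(x)\le\varphi(w+10)+2D(w+11)\le\varphi(w+18).$$

For the lower bound, we may assume $w>19$. Take $v=w-18$. In case (B), the bound is immediate. In case (A), (8) gives
$$\tfrac12\varphi(w-1)\le U(x/2)\le L(x/2)+D(v+2)\le\tfrac12\ell(x)+2D(v+2).$$
By (5), $\varphi(v+1)+4D(v+2)\le\varphi(v+17)=\varphi(w-1)$. Hence $\ell(x)\ge\varphi(v+1)$, and (10) follows.

Finally, suppose that $F(y)>F(x)+37$. Since $\varphi$ is strictly increasing on $[0,M]$,
$$\ell(x)\le\varphi(F(x)+18)<\varphi(F(y)-19)\le\ell(y).$$
By (1), $W(F)\le37$. $\square$

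Each MDP has finitely many outcomes. The bound $R_N(f)\le37R_2(f)$ therefore also holds for infinite $\Omega$, provided that $f$ is continuous on the distributions over each finite subset.

### 4.4. Separable objective functions

Suppose that the additive group $\mathbb R$ acts on $\Omega$. We write $\omega+c$ for the shifted outcome and $x+c$ for the shifted distribution. Adapting the terminology of [15], we call $f$ *separable* if
$$f(x+c)=f(x)+c.$$
For $\Omega=\mathbb R$, this is the usual translation invariance. The definition also covers $f=\log\rho$ for a positive, positively homogeneous $\rho$. There the shift by $c$ is multiplication of the cost by $e^c$.

For a finitely supported distribution $\mu$ on $\mathbb R$, let
$$\mathsf{ERM}_\gamma(\mu)\equiv\frac1\gamma\log\sum_c\mu(c)e^{\gamma c}.$$
For $\gamma=-\infty$, $0$, and $\infty$, this means the minimum, the mean, and the maximum, respectively. Let $\sigma_x$ be the distribution of $f(\delta_\omega)$ when $\omega$ has distribution $x$, and let
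$$\psi_\gamma(x)\equiv\mathsf{ERM}_\gamma(\sigma_x).$$
If $\Omega=\mathbb R$ and $f(\delta_0)=0$, then $\psi_\gamma$ is simply $\mathsf{ERM}_\gamma$.

**Theorem 4.3.** *Let $f$ be separable and $N\ge2$. Then $R_N(f)<\infty$ if and only if $f-\psi_\gamma$ is bounded for some $\gamma\in[-\infty,\infty]$. This $\gamma$ is unique. With $d^+\equiv\sup(f-\psi_\gamma)$ and $d^-\equiv\sup(\psi_\gamma-f)$,*
$$\Bigl(1-\frac1N\Bigr)\max(d^+,d^-)\ \le\ R_N(f)\ \le\ d^++d^-. \tag{11}$$
*The upper bound is achieved by dynamic programming with $\psi_\gamma$.*

The proof reduces the problem to the case of exact consistency. That case is essentially classical. We include the argument because we assume neither continuity nor strict monotonicity.

**Lemma 4.1.** *Let $\Phi$ be a real function of finitely supported distributions on $\mathbb R$, with $\Phi(\delta_0)=0$ and $\Phi(\mu+c)=\Phi(\mu)+c$. Suppose that*
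$$\Phi(\mu_i)\le\Phi(\nu_i)\ \text{ for all } i\quad\Longrightarrow\quad\Phi\Bigl(\sum_ip_i\mu_i\Bigr)\le\Phi\Bigl(\sum_ip_i\nu_i\Bigr). \tag{12}$$
*Then $\Phi=\mathsf{ERM}_\gamma$ for some $\gamma\in[-\infty,\infty]$.*

*Proof.* By (12), a component of a mixture can be replaced by any other component of equal value. Also, $\Phi$ is monotone under stochastic dominance. Hence it lies between the minimum and the maximum, and it is continuous in the positions of the atoms. For $s<t$, write $[s,t;q]\equiv(1-q)\delta_s+q\delta_t$.

Suppose that $\Phi[0,t;q]=t$ for some $t>0$ and $q\in(0,1)$. Repeatedly replacing $\delta_t$ by $[0,t;q]$ gives the same equality for every power of $q$. By monotonicity, it then holds for every $q\in(0,1)$. Replacing $\delta_0$ by $[-t,0;q]$ and using monotonicity gives $\Phi[-t,t;1-(1-q)^2]=t$. The gap between the atoms can thus be doubled, and monotonicity covers all smaller gaps. Every non-degenerate distribution dominates a non-degenerate distribution on its two extreme atoms, so $\Phi$ is the maximum. Symmetrically, if $\Phi[0,t;q]=0$ for some such $t$ and $q$, then $\Phi$ is the minimum.

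In the remaining case, the continuous function $m(c,c')\equiv\Phi(\frac12\delta_c+\frac12\delta_{c'})$ lies strictly between $c$ and $c'$ when they differ. Fix $s<t$, and let $h(q)\equiv\Phi[s,t;q]$. This function is non-decreasing and satisfies
$$h\bigl((q+q')/2\bigr)=m(h(q),h(q')).$$
Letting $q'\downarrow q$ gives $h(q+)=m(h(q),h(q+))$, so $h(q+)=h(q)$. The same argument applies from the left, so $h$ is continuous.

Suppose that $h$ is constant on a maximal interval $[q_1,q_2]$ with $q_1<q_2$. Then $q_2<1$ or $q_1>0$; say $q_2<1$. The displayed equation fails for $q=q_1$ and $q'$ slightly above $q_2$. Thus $h$ is strictly increasing.

Replacing each $\delta_c$ by $[s,t;h^{-1}(c)]$ now gives $\Phi(\mu)=h\bigl(\sum_c\mu(c)h^{-1}(c)\bigr)$ for $\mu$ supported on $[s,t]$. This is a quasi-arithmetic mean. Its continuous, strictly monotone generator is unique up to an affine map [5, Theorem 83], so the generators of different intervals extend to one on $\mathbb R$. A quasi-arithmetic mean that commutes with translations has an affine or exponential generator [5, Theorem 84, in logarithmic coordinates]. $\square$

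*Proof of Theorem 4.3.* Suppose that $f-\psi_\gamma$ is bounded. Since $\mathsf{ERM}_\gamma$ satisfies (12), backward induction finds a policy that minimizes $\psi_\gamma$ from every state. Its regret is at most $d^++d^-$.

For uniqueness, note that two different ERMs disagree on any non-degenerate distribution. Both are additive under convolution, so their difference is unbounded on its convolution powers. Every finitely supported distribution on $\mathbb R$ is some $\sigma_x$, so $\gamma$ is unique.

Now assume $\varepsilon\equiv R_N(f)<\infty$.

*Part I: $f-\psi_\gamma$ is bounded for some $\gamma$.* Apply (3) to $y_i-\eta$ and let $\eta\downarrow\varepsilon$. This gives
$$f(y_i)\le f(x_i)\ \text{ for all } i\quad\Longrightarrow\quad f\Bigl(\sum_ip_iy_i\Bigr)\le f\Bigl(\sum_ip_ix_i\Bigr)+2\varepsilon. \tag{13}$$
For a distribution $\mu$ on $\mathbb R$, write $\mu*x\equiv\sum_c\mu(c)(x+c)$. Choose $\omega_0$ with $f(\delta_{\omega_0})=0$, and let $F(\mu)\equiv f(\mu*\delta_{\omega_0})$. Then $F$ is separable, satisfies (13), and has $F(\delta_c)=c$. By (13),
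$$|f(x)-F(\sigma_x)|\le2\varepsilon.$$

The convolution $\mu*\nu$ is a mixture of the distributions $\nu+c$. Replacing each of them by $\delta_{F(\nu)+c}$ gives
$$|F(\mu*\nu)-F(\mu)-F(\nu)|\le2\varepsilon.$$
We now use the argument of Hyers [6]. Terms $j$ and $j+1$ of the sequence $2^{-j}F(\mu^{*2^j})$ differ by at most $2^{-j}\varepsilon$. Its limit, $\Phi(\mu)$, therefore exists and satisfies $|\Phi-F|\le2\varepsilon$. The limit is additive under convolution, and $\Phi(\delta_c)=c$.

We claim that $\Phi$ satisfies (12) exactly. Suppose that $\Phi(\mu_i)\le\Phi(\nu_i)$ for all $i$. For $I=(i_1,\dots,i_n)$, let $\mu_I\equiv\mu_{i_1}*\dots*\mu_{i_n}$, and define $\nu_I$ likewise. Additivity gives $\Phi(\mu_I)\le\Phi(\nu_I)$, so $F(\mu_I-4\varepsilon)\le F(\nu_I)$. Applying (13) with the weights $p_{i_1}\cdots p_{i_n}$ gives
$$F\Bigl(\bigl(\textstyle\sum_ip_i\mu_i\bigr)^{*n}\Bigr)\le F\Bigl(\bigl(\textstyle\sum_ip_i\nu_i\bigr)^{*n}\Bigr)+6\varepsilon.$$
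Dividing by $n=2^j$ and letting $j\to\infty$ proves the claim. By Lemma 4.1, $\Phi=\mathsf{ERM}_\gamma$ for some $\gamma$. Hence $|f-\psi_\gamma|\le4\varepsilon$.

*Part II: The sharp constant.* Use Definition 4.3 with $f_n=f$ and $g_n=f-\varepsilon$. Condition (ii) of Theorem 4.1 holds. Each $\mathcal A_n$ is invariant under a common shift of the two components. Fix $\eta>\varepsilon$ and $x$ with $f(x)=0$. Notice that $\psi_\gamma(\sigma_x*y)=\psi_\gamma(x)+\psi_\gamma(y)$ for all $y$.

Let $y_0\equiv x$ and $y_{j+1}\equiv\sigma_x*y_j-\eta$. We claim that $(x,y_j)\in\mathcal A_{N-1-j}$. This is clear for $j=0$. Suppose that $(x,y_j)\in\mathcal A_n$ with $n\ge1$, and put $c_\omega\equiv f(\delta_\omega)-\eta$. Then $f(x+c_\omega)<f(\delta_\omega)-\varepsilon$. Applying (2) to $(\delta_\omega,\delta_\omega)$ and $(x+c_\omega,y_j+c_\omega)$ gives $(\delta_\omega,y_j+c_\omega)\in\mathcal C_n$. Averaging with the weights $x(\omega)$ proves the claim.

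Condition (ii) now gives $f(y_{N-1})\le\varepsilon$. Therefore
$$N\psi_\gamma(x)-(N-1)\eta=\psi_\gamma(y_{N-1})\le\varepsilon+d^-.$$
By separability, the supremum of $\psi_\gamma(x)$ subject to $f(x)=0$ is $d^-$. It is finite by Part I. Letting $\eta\downarrow\varepsilon$ gives $(N-1)d^-\le N\varepsilon$.

For $d^+$, let $x_0\equiv x$ and $x_{j+1}\equiv\sigma_x*x_j+\eta$. Suppose that $(x_j,x)\in\mathcal A_n$ with $n\ge1$, and now put $c_\omega\equiv f(\delta_\omega)+\eta$. Applying (2) to $(x_j+c_\omega,x+c_\omega)$ and $(\delta_\omega,\delta_\omega)$ gives $(x_j+c_\omega,\delta_\omega)\in\mathcal C_n$. Averaging gives $(x_{j+1},x)\in\mathcal A_{n-1}$. Thus $(x_{N-1},x)\in\mathcal A_0$, and
$$-\varepsilon\le f(x_{N-1})\le d^++N\psi_\gamma(x)+(N-1)\eta.$$
The supremum of $-\psi_\gamma(x)$ subject to $f(x)=0$ is $d^+$. Hence $(N-1)d^+\le N\varepsilon$. $\square$

Letting $N\to\infty$ in (11) gives the following.

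**Corollary 2.** *If a separable $f$ admits regret $\varepsilon$ at every horizon, then $|f-\psi_\gamma|\le\varepsilon$ for some $\gamma$. If, in addition, $f\ge\psi_\gamma$ everywhere or $f\le\psi_\gamma$ everywhere, then*
$$\lim_{N\to\infty}R_N(f)=\sup|f-\psi_\gamma|.$$

In the latter case, no way of choosing policies has a better horizon-free guarantee than dynamic programming with the ERM.

### 4.5. Remarks on the assumptions

Continuity and monotonicity cannot replace the structure assumed in Theorems 4.2 and 4.3.

**Proposition 1.** *For every $\kappa\in(0,1/2)$, there is a continuous $f$ on the distributions over three ordered outcomes, monotone under stochastic dominance, such that $R_N(f)\le\log4$ for all $N$ and $W(f)\ge\log\frac1{2\kappa}$.*

*Proof.* Write $x=(x_1,x_2,x_3)$, from the best outcome to the worst. Let
$$B(x)\equiv x_3+\kappa x_2,\qquad G(x)\equiv x_1+\kappa x_2,\qquad \lambda\equiv\kappa/4.$$
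Let $\chi(z)$ be $\log(z/\lambda)$ truncated to the interval $[\log\kappa,0]$. Define $f(x)\equiv\chi(B(x))-\chi(G(x))$, which is continuous and monotone.

Take $g=f-\log4$. We show that every pair in Definition 4.3 satisfies
$$B(y)\le2B(x),\qquad G(x)\le2G(y). \tag{14}$$
These inequalities imply $f(y)\le f(x)+\log4$, so Theorem 4.1 will give the bound on $R_N(f)$. They hold when $y=x$ and are preserved by mixtures. It remains to consider (2), where $f(x')+\log4<f(y)$. There are two cases.

- Suppose that $\chi(B(x'))+\log2<\chi(B(y))$. Then $B(x')<\lambda$ and $2B(x')\le B(y)$. Hence $B(y')\le B(y)\le2B(x)$. Also $B(y')<\kappa/2$, so $G(y')>1/2\ge G(x)/2$.
- Suppose that $\chi(G(y))+\log2<\chi(G(x'))$. Then $G(y)<\lambda$ and $2G(y)\le G(x')$. Hence $G(x)\le G(x')\le2G(y')$. Also $G(x)<\kappa/2$, so $B(x)>1/2\ge B(y')/2$.

In both cases $(x,y')$ satisfies (14).

Now consider any $u$ in (1). If $u_3\le u_1$, the best and worst outcomes give a loss of $2\log(1/\kappa)$. Otherwise, normalize so that $u_1=0$ and $u_3=1$. If $u_2\ge1/2$, take $x=(1-\lambda,\lambda,0)$ and $y=(1-\lambda/2,0,\lambda/2)$. If $u_2<1/2$, take $x=(\lambda/2,0,1-\lambda/2)$ and $y=(0,\lambda,1-\lambda)$. In either case, $\langle u,y\rangle\le\langle u,x\rangle$ and $f(y)-f(x)=\log\frac1{2\kappa}$. $\square$

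Two other relaxations change the conclusions only by constant factors.

**Proposition 2.** *(a) Let $f$ be concave. If every MDP with two steps has a randomized policy with regret at most $\varepsilon$, then $R_2(f)\le2\varepsilon$.*

*(b) Let $f_0,\dots,f_{N-1}$ be separable. If every MDP with horizon $N$ has an acceptable policy for $g_n=f_n-\varepsilon$, then $R_N(f_0)\le3\varepsilon$.*

*Proof.* (a) Let the root move with probability $p_i$ to a state that offers $x_i$ and $y_i$, where $y_i=x_i$ or $f(y_i)<f(x_i)-2\varepsilon$. Let $V$ be the optimal value at the root. By concavity, randomization cannot improve on $V$.

Concavity also shows that a policy with regret $\varepsilon$ selects $y_i$ with probability at least $1/2$ whenever $y_i\ne x_i$. Its distribution from the root is therefore the average of $\sum_ip_iy_i$ and another attainable distribution. Hence $\frac12f(\sum_ip_iy_i)+\frac12V\le V+\varepsilon$. Since $V\le f(\sum_ip_ix_i)$, Corollary 1 applies with $2\varepsilon$.

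(b) Let $n\ge1$. If $f_n(y)<f_n(x)-\varepsilon$, then $(x,y)\in\mathcal C_n\subseteq\mathcal A_0$, so $f_0(y)\le f_0(x)+\varepsilon$. Shifting $y$ shows that, for all $x$ and $y$,
$$f_0(y)-f_0(x)\le f_n(y)-f_n(x)+2\varepsilon.$$
An acceptable policy therefore has regret at most $3\varepsilon$ with respect to $f_0$. $\square$

## 5. Implications for previously studied MDPs

For a positively homogeneous objective function $\rho$, a ratio is the natural measure of loss. Let $\Gamma_N(\rho)$ be the smallest $\Gamma$ such that every MDP with horizon $N$ has a policy within a factor $\Gamma$ of optimal from every state. When $\rho$ is positive, $\Gamma_N(\rho)=\exp R_N(\log\rho)$.

### 5.1. Risk-sensitive Markov decision processes

In logarithmic coordinates, the ERMs become the power means $(\mathsf E[X^\gamma])^{1/\gamma}$. Theorem 4.3 thus gives the following.

**Corollary 3.** *Let $\Omega=(0,\infty)$ and $N\ge2$. Let $\rho$ be positive and positively homogeneous, with $\rho(\delta_1)=1$. Then $\Gamma_N(\rho)<\infty$ if and only if $\rho$ is within constant factors of a power mean of some order $\gamma\in[-\infty,\infty]$. If $\rho\ge\mathsf E$ and $K\equiv\sup\rho/\mathsf E<\infty$, then*
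$$K^{1-1/N}\le\Gamma_N(\rho)\le K.$$

For example, value at risk at any level in $(0,1)$ has $\Gamma_2=\infty$. To see this, consider $(1-q)\delta_1+q\delta_t$ as $t\to\infty$. For small $q$, the value at risk is 1, which excludes $\gamma\ge0$. For $q$ near 1, it is $t$, which excludes $\gamma<0$.

Now let $\rho=\mathsf{CTE}_\alpha$, with tail probability $\beta\equiv1-\alpha\in(0,1)$. For nonnegative costs, the formula of Rockafellar and Uryasev [17] reads
$$\rho(x)=\min_{t\ge0}\Bigl\{t+\frac{T_x(t)}{\beta}\Bigr\},\qquad T_x(t)\equiv\mathsf E_x[\max(X-t,0)]. \tag{15}$$
We have $\mathsf E\le\rho\le\mathsf E/\beta$. The upper bound is approached by costs that are negligible outside an event of probability $\beta$. Thus $K=1/\beta$, and $\Gamma_N(\rho)\to1/\beta$. For finite horizons, lazy re-planning improves on this limit.

**Theorem 5.1.** *Let $N\ge2$ and $\theta\equiv\beta^{-1/N}$. If $\beta\theta^2\le\theta-1$, then, for either positive or nonnegative costs,*
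$$\Gamma_N(\mathsf{CTE}_{1-\beta})=\beta^{-(1-1/N)}.$$

The condition holds whenever $\beta\le2^{-N}$. For $\beta=0.05$, it holds for $2\le N\le55$. In particular, the lower bound in (11) is attained for every $N$.

*Proof.* The lower bound follows from Corollary 3. For the upper bound, let $\Gamma\equiv\theta^{N-1}$ and $c\equiv1/(\theta-1)$. Then $\beta\theta\Gamma=1$, and the assumption becomes $1+c=\theta c\le\Gamma$. We verify condition (ii) of Theorem 4.1 for $f_n=\rho$ and $g_n=\rho/\Gamma$.

Say that $(x,y)$ has property $P(m)$ if, for all $t\ge0$,
$$T_y(t)\le mT_x(t)+c\beta t,\qquad T_y(0)\le t+mT_x(t).$$
This property is preserved by mixtures and by increasing $m$. Every pair $(x,x)$ has $P(1)$. By (15), $P(m)$ implies
$$\rho(y)\le(1+c)t+mT_x(t)/\beta\qquad\text{for all } t\ge0. \tag{16}$$
If $m\le\Gamma$, this gives $\rho(y)\le\Gamma\rho(x)$. It therefore suffices to show that the pairs in $\mathcal A_n$ have $P(\theta^{N-1-n})$.

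Suppose that this holds for some $n\ge1$, so that $m\equiv\theta^{N-1-n}\le\Gamma/\theta$. We must show that a pair $(x,y')$ obtained from (2) has $P(\theta m)$. Since $\Gamma\rho(x')<\rho(y)$, (16) gives, for all $t\ge0$,
$$\rho(x')\le\frac{1+c}{\Gamma}\,t+\theta mT_x(t)\le t+\theta mT_x(t). \tag{17}$$
Let $t^*$ attain the minimum in (15) for $x'$. Because $(x',y')$ has $P(m)$ and $m\le1/\beta$,
$$T_{y'}(0)\le t^*+mT_{x'}(t^*)\le\rho(x'),\qquad T_{y'}(t^*)\le mT_{x'}(t^*)+c\beta t^*.$$
The first of these bounds and (17) give the second inequality of $P(\theta m)$.

For the first inequality of $P(\theta m)$, suppose that $t\le t^*$. The convexity of $T_{y'}$ on $[0,t^*]$ and (17) give
$$T_{y'}(t)\le t^*-t+mT_{x'}(t^*)+c\beta t\le\rho(x')-t+c\beta t\le\theta mT_x(t)+c\beta t.$$
If $t>t^*$, we use $\max(m,c)\le\Gamma/\theta$ and the first inequality of (17):
$$T_{y'}(t)\le T_{y'}(t^*)\le\frac{\beta\Gamma}{\theta}\rho(x')\le c\beta t+\frac m\theta T_x(t).$$
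Hence $(x,y')$ has $P(\theta m)$. $\square$

### 5.2. Markov decision processes with constraints

The first example of [15] minimizes the mean subject to a bound on the variance. No finite relaxation of the bound, combined with any finite additive tolerance for the mean, makes an acceptable policy always available. Indeed, let $N=2$ and let $t$ be large. Then $(\delta_t,\delta_0)\in\mathcal C_1$, so $(\delta_t,\frac12\delta_0+\frac12\delta_t)\in\mathcal A_0$. The first component is feasible, while the second has variance $t^2/4$. This violates condition (ii) of Theorem 4.1.

Budgets on expected costs behave better. Suppose that there are $k\ge2$ nonnegative costs, each measured in units of its budget. Let $\Omega=[0,\infty)^k\setminus\{0\}$, and let $\bar x$ be the mean vector of $x$. Then $\rho(x)\equiv\max_j\bar x_j$ is the largest fraction of a budget that is used.

**Theorem 5.2.** *For this $\rho$, the ratio $\Gamma_N(\rho)$ is the unique positive solution of*
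$$\Gamma=\sum_{j=0}^{N-1}\Bigl(\frac{k-1}{\Gamma}\Bigr)^{j}.$$

For $k=N=2$, this is the golden ratio. As $N\to\infty$, it tends to $k$, which is guaranteed by minimizing the sum of the costs.

*Proof.* The solution is unique because the right side is non-increasing in $\Gamma$. Let $\Gamma$ be the solution, and let $K_m\equiv\sum_{j=0}^{m-1}((k-1)/\Gamma)^j$. Thus $K_0=0$ and $K_N=\Gamma$. For $g_n=\rho/\Gamma$, we claim that every $(x,y)\in\mathcal A_{N-m}$ satisfies
$$\bar y_j\le\bar x_j+\frac{K_{m-1}}{\Gamma}\sum_{i\ne j}\bar x_i\qquad\text{for all } j.$$
This holds for $m=1$. For any $m\le N$, it implies $\rho(y)\le K_m\rho(x)$ and $\rho(y)\le\sum_i\bar x_i$. A pair $(x,y')$ obtained from (2) therefore satisfies
$$\rho(y')\le K_m\rho(x')\le\frac{K_m}\Gamma\rho(y)\le\frac{K_m}\Gamma\sum_i\bar x_i.$$
Since $K_m\le\Gamma$, the claim for $m+1$ follows by taking mixtures. Theorem 4.1 now gives $\Gamma_N(\rho)\le\Gamma$.

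Conversely, suppose that a ratio $\Gamma'$ can always be guaranteed, and use $g_n=\rho/\Gamma'$. Let $e_1,\dots,e_k$ be the unit vectors. Let $x$ be uniform on $ke_1,\dots,ke_k$, so that $\rho(x)=1$. Fix $0<b<k/\Gamma'$, and let $y^b$ denote $y$ with all costs multiplied by $b$.

If $(x,y)\in\mathcal A_n$, then scaling and (2) give $(\delta_{ke_i},y^b)\in\mathcal C_n$. Average these pairs for $i\ne1$ with $(\delta_{ke_1},\delta_{ke_1})$. We obtain $(x,z)\in\mathcal A_{n-1}$ with $\bar z_1=1+(k-1)b\,\bar y_1/k$. Start from $(x,x)\in\mathcal A_{N-1}$, iterate, and let $b\uparrow k/\Gamma'$. Condition (ii) gives $\sum_{j=0}^{N-1}((k-1)/\Gamma')^j\le\Gamma'$, so $\Gamma'\ge\Gamma$. $\square$

## 6. Conclusion

We have studied the quantitative questions of Osogami and Morimura [15] in the worst case. Neither keeping the initial policy nor always re-planning is the best rule in general. Lazy re-planning is, for every objective function and every tolerance. For convex, concave, or separable objective functions, a consistent objective function achieves nearly the same regret. The factor is at most 37 in Theorem 4.2 and at most $2N/(N-1)$ in Theorem 4.3.

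The conflict between earlier and later decision makers goes back to Strotz [18] and Pollak [16]. Its relation to the independence axiom is developed in [3, 4, 11], and the MDPs in the proof of Theorem 4.1 are in the tradition of those arguments. Nielsen and Jaffray [14] let successive decision makers accept a limited loss. Jeantet, Perny, and Spanjaard [8] minimize their largest regret, which is essentially the criterion inside the supremum of Definition 3.1. Both papers give algorithms for a given decision tree under rank-dependent utility. Our concern is the size of the regret that can be guaranteed. Worst-case ratios of this kind are studied for present-biased agents by Kleinberg and Oren [9].

The characterizations in [1, 10, 12] treat exact consistency or exact dynamic programming. Iancu, Petrik, and Subramanian [7] bound the distance between a static risk measure and an iterated one. That distance controls the loss from using a particular surrogate, but it does not give a lower bound against all policies. Chambers and Echenique [2] study other approximate forms of the axioms of decision theory, without MDPs. The limit $\Phi$ in Section 4.4 is a monotone additive statistic in the sense of Mu, Pomatto, Strack, and Tamuz [13]. They show that such statistics are mixtures of ERMs. Our limit also satisfies (12), which selects a single ERM.

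Several questions remain. We have not optimized the constant 37. When both $d^+$ and $d^-$ are positive, (11) determines the limiting regret only within a factor of two. Outside the range of Theorem 5.1, we have only the bounds of Corollary 3 for CTE. Finally, Proposition 2 limits the benefit of randomization only for concave objective functions. It would be interesting to know whether Theorem 4.2 also holds against randomized policies in the convex case.
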